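# Polynomial-Time Approximation of Robust Convex Polynomial Programs with a Fixed Number of Ellipsoids, without the Slater Condition

Claude

*Autonomous unpublished manuscript*

We study the bit complexity of robust convex polynomial programs with rational data. The uncertainty sets are nonempty, bounded, and described by linear and convex quadratic inequalities. Let $k$ be the total number of quadratic inequalities, which we call ellipsoids. For fixed $k$, we give a polynomial-time algorithm that approximates the infimum of the worst-case constraint value over a polyhedron, or finds that it is $-\infty$. The numbers of variables, constraints, uncertain parameters and linear inequalities are unrestricted, as are the degrees, which are written in unary. Convexity in every scenario is assumed, but no Slater point, well-posedness or bound on a solution is needed.

Already for $k=0$, this extends the value computation of Slot, Steurer and Wiedmer from one convex polynomial to the maximum of arbitrarily many, although approximate solutions may then need exponentially many bits. The algorithm replaces the instance by a well-posed *core*. For feasible SOS-convex programs on $\mathbb R^n$, the value of the core equals that of the SDP relaxation of Chuong and Jeyakumar. When a further depth parameter is fixed, we also compute explicit approximate solutions. If $k$ is unrestricted, the approximation problem is PosSLP-hard even for linear constraints, and solutions of an instance of length $L$ can need $L^{\Omega(k)}$ bits.

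*Keywords:* Robust optimization, convex polynomial, intersection ellipsoidal uncertainty, polynomial time, facial reduction, SDP relaxation.

*2020 Mathematics Subject Classification:* 90C17, 90C22, 90C23, 90C25, 90C60.

## 1. Introduction

This paper concerns convex polynomial inequalities whose coefficients depend affinely on uncertain parameters, and which must hold for every value of those parameters. Such robust constraints are usually considered tractable once they have a semidefinite programming (SDP) reformulation. In the Turing model, however, the standard polynomial-time guarantees for SDP require a bound on a solution. Khachiyan's system $x_1\ge2$, $x_{i+1}\ge x_i^2$ shows that every solution can have exponentially many bits, even for convex quadratic constraints without uncertainty (see [19]).

Jeyakumar, Li and Vicente-Pérez [15] obtained exact SDP relaxations of robust SOS-convex programs under the Slater condition. Chuong and Jeyakumar [11] treated intersections of ellipsoids and proved tightness without that condition. They assumed *well-posedness*, that is, closedness of the set of achievable upper bounds on the objective and constraints. These results do not bound the cost of solving the relaxation. More recently, Slot, Steurer and Wiedmer [22] proved that one convex polynomial can be approximately minimized over a polyhedron in polynomial time. They also remark that polynomial-time solvability of the SDPs arising from SOS-convexity appears not to have been examined. Their method rests on a solution bound, which Khachiyan's example rules out for general systems.

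Our purpose is to determine how far polynomial-time solvability extends without regularity assumptions. The decisive parameter turns out to be the total number $k$ of ellipsoids in the uncertainty sets. Write $G_j$ for the worst-case constraint functions, $X$ for a polyhedron and $L$ for the input length. Our main result, Theorem 4.1, computes
$$\inf_{x\in X}\max_jG_j(x)$$
within $2^{-p}$, or decides that it is $-\infty$, in time $L^{O(k+1)}p^{O(1)}$. Arbitrary systems of convex polynomial inequalities, and all instances with polytopic uncertainty, have $k=0$.

The proof replaces each uncertainty set by one of its faces. The resulting core is well-posed, has the same min-max value, and satisfies a solution bound even when the original instance does not. The core also gives near-optimal multipliers when $X=\mathbb R^n$, and it identifies the value of the relaxation in [11] for every feasible SOS-convex program. Explicit approximate solutions of the original instance follow when a depth parameter is fixed. This covers the model of [11] with fixed numbers of constraints and of inequalities describing the uncertainty sets.

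Several ingredients come from earlier work. The passage to faces is a form of facial reduction [9]. Its use for unattained infima goes back to [1] and is developed for SDP in [17]; related recession arguments appear in [6]. Our growth estimate is a version of those in [2, 22]. The algebraic advantage of having few quadratic constraints underlies [5, 7, 12, 18], and our elimination argument uses Canny's perturbation [10]. The main new point is that the whole reduction has polynomial bit complexity for fixed $k$. It may take many rounds and pass through irrational faces, but its arithmetic complexity grows only when a quadratic inequality becomes tight.

Section 2 gives the model and two lemmas on conic systems. Section 3 constructs the core, and Section 4 presents the algorithms. Section 5 gives the lower bounds in terms of $k$. Section 6 discusses what remains open.

## 2. Conic systems with few cones

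We first fix notation. Logarithms have base 2, and $\|\cdot\|$ is the Euclidean norm. A supremum over the empty set is $-\infty$.

**Model problem.** Let $\mathcal Q\ne\emptyset$ and $\mathcal H$ be disjoint finite index sets. For $j\in\mathcal Q$, put
$$g_j(x,t):=p_j^0(x)+\sum_{i=1}^{s_j}t^ip_j^i(x),\qquad G_j(x):=\max_{t\in T_j}g_j(x,t),$$
where the $p_j^i$ are polynomials on $\mathbb R^n$. We assume that $g_j(\cdot,t)$ is convex for each $t\in T_j$. This is a promise about the input, since testing convexity is NP-hard [3]. For $j\in\mathcal H$, let $p_j^0$ be affine, and assume that
$$X:=\{x\in\mathbb R^n\mid p_j^0(x)\le0,\ j\in\mathcal H\}$$
is nonempty. A function without uncertainty, including each function indexed by $\mathcal H$, has $s_j=0$ and $T_j=\mathbb R^0$. We study
$$\text{(M)}\qquad\vartheta:=\inf_{x\in X}\max_{j\in\mathcal Q}G_j(x).$$
When $\mathcal Q=\{0,\dots,q\}$ and $G_0=f$ has no uncertainty, we also consider
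$$\text{(P)}\qquad\inf\{f(x)\mid x\in X,\ G_j(x)\le0,\ j=1,\dots,q\}.$$

**Geometry of the uncertainty sets.** Each $T_j$ is nonempty and bounded, of the form
$$T_j=\{t\mid e_l(t):=t^\top M_lt+a_l^\top t+b_l\le0,\ l\in\mathcal L_j\},\qquad M_l\succeq0.\tag{1}$$
The index sets $\mathcal L_j$ are disjoint. The *number of ellipsoids* $k$ is the total number of indices $l$ with $M_l\ne0$. Singular matrices are allowed.

**Well-posedness.** Following [11], we call the instance *well-posed* if
$$\Omega:=\{z\in\mathbb R^{\mathcal Q}\mid\exists x\in X,\ G_j(x)\le z_j,\ j\in\mathcal Q\}$$
is closed.

**Encoding.** Coefficients are rational and written in binary. Polynomials are lists of monomials with unary exponents, as in [22]. The total length is $L\ge2$. Thus $n\le L$, and all degrees are at most some $d$ with $2\le d\le L$.

The letter $B$ denotes a bound $L^{c(k+1)}$ with an absolute integer constant $c$. This constant may increase from one formula to the next, a bounded number of times. In the proofs, *polynomial time* means time polynomial, with an absolute exponent, in $B$, the length of any additional input, and the number of bits requested.

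**Heights.** For a tuple $\alpha$ of algebraic numbers, let $h(\alpha)$ be the absolute logarithmic Weil height of $(1:\alpha)$. We use the following standard facts [8, Chapter 1].

- One has $h(\alpha,\beta)\le h(\alpha)+h(\beta)$, and $h(\alpha/\beta)\le h(\alpha,\beta)$ for a nonzero scalar $\beta$.
- A tuple of integer polynomials in $\alpha$, each of degree at most $D$ and with coefficient $\ell_1$-norm at most $2^E$, has height at most $Dh(\alpha)+E$.
- A root of a nonzero polynomial with coefficient tuple $\alpha$ has height at most $h(\alpha)+1$.
- A nonzero number of degree at most $\Delta$ and height at most $h$ has modulus in $[2^{-\Delta h},2^{\Delta h}]$.

Call a real algebraic tuple *short* if its height and the degree of the field it generates are at most $B$. Call it *known* if its entries can be approximated in polynomial time. By [16], the minimal polynomial of a number of degree at most $\Delta$ and height at most $h$ can be recovered in time $(\Delta+h)^{O(1)}$ from an approximation with $(\Delta+h)^{O(1)}$ bits. Root refinement then gives any further precision in polynomial time.

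Consider a matrix with $L^{O(1)}$ entries and height $h$. By Cramer's rule, the orthogonal projection onto its kernel has entries in the same field and height at most $L^{O(1)}(h+1)$. If the matrix is short, its nonzero minors and singular values have modulus in $[2^{-B},2^B]$. If it is also known, we can therefore test minors for zero and perform Gaussian elimination.

**The ellipsoid method.** We use [13, Section 4.3] in the following form.

> **(E)** Let a convex body contain a given rational ball of radius $2^{-b}$ and lie in the ball of radius $2^b$ about the origin. Let a convex function on it have modulus and Lipschitz constant at most $2^b$. Given oracles for weak membership and approximate evaluation, one can find a rational point of the body whose value is within $2^{-p}$ of the minimum, in oracle time polynomial in $b$, $p$, the dimension and the encoding length of the given ball.

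This applies to any nonempty rational polytope, after passing to its affine hull.

Our two lemmas concern sets
$$S=\{u\in\mathbb R^N\mid Cu\le e,\ \ (u^\top A_lu)^{1/2}\le\beta_l^\top u,\ l=1,\dots,\kappa\},\qquad A_l\succeq0.\tag{2}$$
The number of linear inequalities is arbitrary, and strict feasibility is not assumed.

**Lemma 2.1. (Algebraic solutions)** *Let $c$ and the data of (2) lie in a real number field $\mathbb F$ and have joint height $h$. Suppose that $c^\top u$ attains its minimum on $S$, and let $u^*$ be the minimizer of least norm. With $\Lambda:=\max\{2,N,\kappa\}$,*
$$[\mathbb F(u^*):\mathbb F]\le\Lambda^{O(\kappa+1)},\qquad h(u^*)\le\Lambda^{O(\kappa+1)}(h+1).$$

*Proof.* [**A parametrization by few variables**] Take $\tau>0$, $\eta_l>0$ and $\zeta_l>\sqrt{\eta_l}$. Let $u$ minimize $c^\top u+\frac\tau2\|u\|^2$ subject to
$$Cu\le e,\qquad r_l:=(u^\top A_lu+\eta_l)^{1/2}\le\beta_l^\top u+\zeta_l.$$
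Every point of $S$ satisfies the nonlinear constraints strictly, so the KKT conditions hold. Let $J$ index the active nonlinear constraints. Let $I$ index a maximal independent set of active rows of $C$. For some $\rho_l\ge0$ and some vector $\xi$,
$$\Big(\tau\,\mathrm{Id}+\sum_{l\in J}\rho_lA_l\Big)u+C_I^\top\xi=\sum_{l\in J}\rho_lr_l\beta_l-c,\qquad C_Iu=e_I.$$
This linear system is nonsingular. For each pattern $(I,J)$, Cramer's rule therefore expresses $u$ as a rational function of the $\nu:=2|J|+1$ variables $\omega=(\tau,\rho_J,r_J)$.

Fix an integer vector $z$. The $\nu+1$ quantities
$$z^\top u,\qquad\tau,\qquad\eta_l=r_l^2-u^\top A_lu,\qquad\zeta_l=r_l-\beta_l^\top u\quad(l\in J)\tag{3}$$
have the form $R_i(\omega)/R(\omega)$, $i=0,\dots,\nu$. Here $R$ is the squared determinant of the linear system, and all degrees are at most $E:=4N+2$. If $z$ is a coordinate vector, these are integer polynomials in $\omega$ and the data, of total degree $O(N)$ and coefficient $\ell_1$-norm $2^{O(\Lambda^2)}$.

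[**Eliminating the parameters**] Homogenize $R_i$ and $R$ to degree $E$ in variables $W_0,\dots,W_\nu$. With new indeterminates $\theta$ and $Y_i$, set
$$f_i:=\theta W_i^E+R_i(W)-Y_iR(W).$$
Each monomial $W^\alpha$ of degree $(\nu+1)(E-1)+1$ is divisible by some $W_i^E$. Choose such an $i$, and take the coefficient vector of $W^\alpha f_i/W_i^E$ as row $\alpha$ of a square matrix. This matrix has the form $\theta\,\mathrm{Id}+\mathcal M(Y)$ and has order
$$\binom{(\nu+1)E}{\nu}=\Lambda^{O(\kappa+1)}.$$
Its determinant is monic in $\theta$. Let $P(Y)\ne0$ be the coefficient of the lowest power of $\theta$ that occurs.

Suppose $R(\omega)\ne0$. Put $W=(1,\omega)$ and $Y_i=(R_i(\omega)+\theta W_i^E)/R(\omega)$. All the $f_i$ vanish at $W$, so the determinant vanishes. Divide by the lowest power of $\theta$ and let $\theta\to0$. It follows that $P$ vanishes on the quantities (3).

The degree of $P$ is $\Lambda^{O(\kappa+1)}$, independently of $z$. For a coordinate vector $z$, expansion of the determinant bounds the height of the coefficients of $P$ by $\Lambda^{O(\kappa+1)}(h+1)$.

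[**Passing to the limit**] Fix $\tau$. Set $\zeta_l=s^{\alpha_l}$ and $\eta_l=s^{\alpha'_l}$, where the exponents are linearly independent over $\mathbb Q$ and $\alpha'_l>2\alpha_l>0$. The perturbed feasible sets contain $S$, so their minimizers stay bounded as $s\downarrow0$. Every limit point lies in $S$ and minimizes the regularized objective there. Hence they converge to its unique minimizer $u(\tau)$ on $S$.

Some pattern occurs along a sequence $s\downarrow0$. Distinct monomials in $(\eta_J,\zeta_J)$ have distinct orders in $s$. The coefficient in $P$ of the monomial of lowest order is therefore a nonzero polynomial vanishing at $(z^\top u(\tau),\tau)$.

Only finitely many polynomials arise in this way, so one of them occurs along a sequence $\tau\downarrow0$. Comparison with $u^*$ gives $\|u(\tau)\|\le\|u^*\|$ and $c^\top u(\tau)\to c^\top u^*$, whence $u(\tau)\to u^*$. The coefficient of the lowest power of $\tau$ thus vanishes at $z^\top u^*$. It is a nonzero polynomial whose coefficients are among those of $P$.

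Taking coordinate vectors for $z$ gives the height bound. Taking $z$ so that $z^\top u^*$ generates $\mathbb F(u^*)$ over $\mathbb F$ gives the degree bound. $\square$

**Lemma 2.2. (Effective stability)** *Let (2) have short data, $N\le L^{O(1)}$ and $\kappa\le k$. Suppose that $S$ lies in a given cube $\mathcal C$ about the origin, with integer half-width at most $2^B$. Let $\operatorname{viol}(u)$ be the maximum of zero and the residuals of the inequalities in (2).*

(a) *If $S=\emptyset$, then $\operatorname{viol}\ge2^{-B}$ on $\mathcal C$.*

(b) *If $S\ne\emptyset$, $p\ge1$ and $\|c\|\le2^p$, then*
$$c^\top u\le\max_{u'\in S}c^\top u'+2^{-p}+2^{pB}\operatorname{viol}(u)\qquad(u\in\mathcal C).$$

(c) *If the data are known, one can decide in polynomial time whether $S$ is empty, and approximate the maximum of a rational linear form on $S$. If the form is short, one can also decide whether this maximum is zero.*

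*Proof.* With one extra variable, minimizing $\operatorname{viol}$ on $\mathcal C$ is a problem covered by Lemma 2.1. Its value is short, which proves (a).

For (b), rounding reduces us to a dyadic vector $c$ with $O(p+B)$ bits per entry. Let $m$ be its maximum on $S$. Choose a dyadic $r\in(m,m+2^{-p-1}]$ with $O(p+B)$ bits. If $\mathcal C\cap\{c^\top u\ge r\}$ is nonempty, the minimum of $\operatorname{viol}$ on it is positive. By Lemma 2.1, that minimum is at least $2^{-pB}$. Since $|c^\top u|\le2^{p+B}$ on $\mathcal C$, enlarging $B$ proves (b).

For (c), apply (E) on $\mathcal C$ to $\operatorname{viol}$ and to $2^{pB}\operatorname{viol}(u)-c^\top u$. If $c$ is short, its maximum on $S$ is short by Lemma 2.1. It is then either zero or at least $2^{-B}$ in modulus. $\square$

## 3. A well-posed core

A *family* $F=(F_j)_{j\in\mathcal Q\cup\mathcal H}$ consists of faces $F_j$ of $T_j$, possibly empty. The index $j$ *survives* if $F_j\ne\emptyset$. Replace each $T_j$ by $F_j$ and delete the constraints that do not survive. This defines $G_j^F$, $X^F$, $\vartheta(F)$ and $\Omega(F)\subset\mathbb R^{\mathcal Q}$. The original family is $T:=(T_j)$.

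**Multipliers.** We use the homogenized multipliers of [11]. Let $K(F)$ consist of the vectors $\mu$ with blocks
$$\mu_j=(\mu_j^0,\mu_j')\in\mathbb R_+(\{1\}\times F_j),$$
where $\mu_j=0$ if $j$ does not survive. Put
$$g(x,\mu):=\sum_j\sum_{i=0}^{s_j}\mu_j^ip_j^i(x),\qquad\varphi(\mu):=\inf_{x\in\mathbb R^n}g(x,\mu).$$
Then
$$\vartheta(F)=\sup\Big\{\varphi(\mu)\ \Big|\ \mu\in K(F),\ \sum_{j\in\mathcal Q}\mu_j^0=1\Big\}.\tag{4}$$
To see this, apply the minimax theorem [21] to the blocks indexed by $\mathcal Q$, which range over a compact convex set. Then apply Lagrange duality for a finite convex function on the nonempty polyhedron $X^F$ [20, Theorem 28.2].

**Description of faces.** Let $C\subset T_j$ be nonempty and convex. Call $l\in\mathcal L_j$ *tight on $C$* if $e_l$ vanishes on $C$. The quadratic form of $M_l$ then vanishes on $C-C$. Consequently
$$E_lt:=(M_lt,a_l^\top t)$$
has a constant value $w_l$ on $C$, and the equation $E_lt=w_l$ implies $e_l(t)=0$. When $M_l\ne0$, we call $w_l$ an *anchor*. When $M_l=0$, it is simply $(0,-b_l)$.

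The smallest face containing $C$ is
$$\{t\in T_j\mid E_lt=w_l\text{ for all }l\text{ tight on }C\}.\tag{5}$$
Indeed, (5) is a face because a nonpositive convex function that vanishes inside a segment vanishes on the whole segment. All other inequalities are strict at a relative interior point of $C$, so that point is also relatively interior to (5).

Given $F$, let $V$ be the subspace defined by $\mu_j=0$ for deleted indices and by $E_l\mu_j'=\mu_j^0w_l$ for the inequalities tight on $F_j$. For the other inequalities, put $\pi_l:=-a_l^\top\mu_j'-b_l\mu_j^0$. The *slacks* of a surviving block are $\mu_j^0$, the numbers $\pi_l$ with $M_l=0$, and the numbers
$$\mu_j^0+\pi_l-\big(4\mu_j'^\top M_l\mu_j'+(\mu_j^0-\pi_l)^2\big)^{1/2}\qquad(M_l\ne0).$$
Let $\sigma(\mu)$ be the least slack. Since the $T_j$ are bounded,
$$K(F)=\{\mu\in V\mid\sigma(\mu)\ge0\}.\tag{6}$$
This is a system (2) with at most $k$ cones. All slacks are positive at some point of $V$, so $K(F)$ spans $V$. Lemma 2.1, applied to the coordinates on $T_j$, also shows that $\|t\|\le2^B$ for $t\in T_j$.

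**The reduction.** Define the rational linear maps
$$Q(\mu):=\int_{[0,1]^n}\nabla_x^2g(x,\mu)\,dx,\qquad\gamma(\mu):=\nabla_xg(0,\mu).$$
Both can be computed in time $L^{O(1)}$. Let
$$N(F):=\bigcap_{\mu\in K(F)}\ker Q(\mu),$$
and let $\Pi$ be the orthogonal projection onto $N(F)$. For $\mu\in K(F)$, the Hessian of $g(\cdot,\mu)$ is a positive semidefinite polynomial matrix. Hence $Q(\mu)y=0$ implies $\nabla_x^2g(\cdot,\mu)y\equiv0$, and
$$g(x+y,\mu)=g(x,\mu)+\gamma(\mu)^\top y\qquad(y\in N(F),\ \mu\in V).\tag{7}$$

A *round* forms the compact convex set
$$S(F):=\Big\{\mu\in K(F)\ \Big|\ \Pi\gamma(\mu)=0,\ \sum_{j\in\mathcal Q\cup\mathcal H}\mu_j^0=1\Big\}.$$
It replaces $F_j$ by the smallest face $F_j'$ containing the convex set
$$C_j:=\{\mu_j'/\mu_j^0\mid\mu\in S(F),\ \mu_j^0>0\}.$$
Start from $T$ and repeat until $F'=F$. We call the final family $F^*$ the *core*. Every round that changes the family deletes an index or makes a new inequality tight, so there are $O(L)$ rounds. The construction does not involve the constant terms of the polynomials.

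**Theorem 3.1. (Well-posed core)**

(a) *The anchors of all rounds form a short tuple. The surviving indices, the tight inequalities and the anchors can be computed in time $L^{O(k+1)}$.*

(b) *Let $Z\ge1$, and suppose that $G_j^{F^*}(x)\le Z$ for every surviving $j\in\mathcal Q\cup\mathcal H$. Then there is $x'$ with $\|x'\|\le2^BZ^d$ and $g(x',\mu)=g(x,\mu)$ for all $\mu\in K(F^*)$.*

(c) *One has $\vartheta(F^*)=\vartheta$ and $\Omega(F^*)=\operatorname{cl}\Omega$. The value $\vartheta$ is finite if and only if some index in $\mathcal Q$ survives. In that case, the core attains it at a point of norm at most $2^B$.*

*Proof.* [**Bounding the anchors**] Before a round, let $\mathbb F$ be the field generated by the anchors found so far. Let $h$ be their joint height with the input. The projection $\Pi$ is obtained from these numbers by two kernel computations, first for $V$ and then for $N(F)$. It therefore has entries in $\mathbb F$ and height at most $L^{O(1)}(h+1)$. In particular, projections from earlier rounds do not enter.

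Suppose that $\kappa\ge1$ quadratic inequalities become tight in the blocks that survive this round. Let $\widehat S$ be the cone generated by $S(F)$. By averaging, there is $\bar\mu\in S(F)$ with $\bar\mu_j^0>0$ in each of these blocks, and with positive slack in each of their inequalities that does not become tight.

Modify the description of $\widehat S$ by setting the newly deleted blocks to zero and discarding all cone constraints except the $\kappa$ newly tight ones. The resulting convex cone $\widehat S'$ contains $\widehat S$ and agrees with it near $\bar\mu$. The two cones therefore have the same linear span. Hence the new equations $E_l\mu_j'=\mu_j^0w_l$ hold throughout $\widehat S'$.

Apply Lemma 2.1 with $c=0$ to
$$\{\mu\in\widehat S'\mid\mu_j^0\ge1\text{ whenever }F_j'\ne\emptyset\}.$$
All new anchors can be read from its point of least norm. Thus this round multiplies the field degree and $h+1$ by at most $L^{O(\kappa)}$. A round with $\kappa=0$ changes neither quantity. The numbers $\kappa$ sum to at most $k$, so the anchors form a short tuple.

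The initial family may already have tight inequalities. The same argument covers them if we perform a preliminary round with $\Pi=0$, in which no inequality has yet been marked tight.

[**Performing the rounds**] Suppose that the current anchors are known. Then so is $\Pi$. Lemma 2.2 decides whether $S(F)$ is empty and whether each slack vanishes identically on it. For a cone slack, we maximize an extra variable in $[0,1]$ that is bounded above by this slack. These tests give the surviving indices and tight inequalities of $F'$.

Coordinate $i$ of a new anchor is
$$(w_l)_i=\frac{\max(E_l\mu_j')_i+\min(E_l\mu_j')_i}{\max\mu_j^0+\min\mu_j^0},$$
where the extrema are over $S(F)$. The denominator is at least $2^{-B}$. We approximate this quotient by Lemma 2.2 and recover its minimal polynomial by [16]. Subsequent rounds use that polynomial, so losses of precision do not accumulate. This proves (a).

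[**A growth estimate**] Let $\mu\in K(T)$ with $\sum_j\mu_j^0=1$, and write $\ell:=g(\cdot,\mu)$. Given $x$, choose $\xi\in[0,1]^n$ with $x^\top\nabla^2\ell(\xi)x\ge x^\top Q(\mu)x$. The polynomial
$$\psi(s):=\ell(\xi+sx)-\ell(\xi)-s\nabla\ell(\xi)^\top x$$
is nonnegative and nondecreasing on $[0,\frac12]$. Two applications of Markov's inequality give $\psi''(0)\le16d^4\psi(\frac12)$. Convexity gives $\ell(x)\ge2\ell(\xi+x/2)-\ell(2\xi)$. Therefore
$$g(x,\mu)\ge\frac{x^\top Q(\mu)x}{8d^4}-2^B(1+\|x\|).\tag{8}$$

From now on, $V$, $\sigma$ and $\Pi$ refer to $F^*$. If no index survives, (b) is trivial, so suppose that one does. Since another round changes nothing, averaging gives a point of $S(F^*)$ with all slacks positive. Apply Lemma 2.1 to
$$\{\mu\in V\mid\Pi\gamma(\mu)=0,\ \sigma(\mu)\ge1\}$$
and normalize the resulting point. We obtain a short $\mu^\circ\in S(F^*)$ with $\sigma(\mu^\circ)\ge2^{-B}$. The function $\sigma$ is $2^B$-Lipschitz, so
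$$\mu^\circ+\nu\in K(F^*)\qquad(\nu\in V,\ \|\nu\|\le2^{-B}).\tag{9}$$

It follows that $\ker Q(\mu^\circ)=N(F^*)$. The nonzero eigenvalues of $Q(\mu^\circ)$ are at least $2^{-B}$, because this matrix is short. For any $\mu\in S(F^*)$, (6) gives $\mu-2^{-B}\sigma(\mu)\mu^\circ\in K(F^*)$, and hence $Q(\mu)\succeq2^{-B}\sigma(\mu)Q(\mu^\circ)$. With $x_\perp:=x-\Pi x$, formulas (7) and (8) now yield
$$g(x,\mu)=g(x_\perp,\mu)\ge2^{-B}\sigma(\mu)\|x_\perp\|^2-2^B(1+\|x_\perp\|)\qquad(\mu\in S(F^*)).\tag{10}$$

[**Bounding a solution**] Let $x$ be as in (b). Then $g(x,\mu)\le Z\sum_j\mu_j^0$ on $K(F^*)$. Taking $\mu=\mu^\circ$ in (10) gives $\|x_\perp\|\le2^BZ$.

Put $y:=\Pi x$. For $\nu$ as in (9),
$$\gamma(\nu)^\top y=g(x,\mu^\circ+\nu)-g(x_\perp,\mu^\circ+\nu)\le2^BZ^d.$$
Thus the linear form $\nu\mapsto\gamma(\nu)^\top y$ on $V$ has norm at most $2^BZ^d$. Let $y'\in N(F^*)$ be the vector of least norm that induces the same form. The map from $y$ to this form is given by a short matrix, whose nonzero singular values are at least $2^{-B}$. Hence $\|y'\|\le2^BZ^d$. By (7), the point $x':=x_\perp+y'$ proves (b).

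[**Preserving the value**] If $\mu\in K(F)$ and $\varphi(\mu)>-\infty$, then (7) forces $\Pi\gamma(\mu)=0$ for the projection belonging to $F$. Hence $\mu\in K(F')$. By (4), no round changes $\vartheta(F)$.

A vector $z$ belongs to $\operatorname{cl}\Omega(F)$ exactly when the min-max value of the functions $G_j^F-z_j$ is nonpositive. Such shifts do not affect the reduction, so $\operatorname{cl}\Omega(F^*)=\operatorname{cl}\Omega$. By (b), a convergent sequence in $\Omega(F^*)$ has a bounded sequence of witnesses in $X^{F^*}$. Thus $\Omega(F^*)$ is closed.

If no index in $\mathcal Q$ survives, then $\vartheta=-\infty$. Otherwise, take a point of $X$ with $L^{O(1)}$ bits. All $G_j$ are at most $2^B$ there. Part (b) lets us restrict the core to a ball of radius $2^B$, on which its minimum is finite and attained. $\square$

**Example 3.2. (Large solutions and failure of well-posedness)** First consider the functions $4-x_1$ and $x_i^2+1-x_{i+1}$, $1\le i<n$, on $\mathbb R^n$. If all are at most 1, then $x_n\ge3^{2^{n-1}}$. The reduction deletes them one at a time, starting with the last. It finds $\vartheta=-\infty$ without forming any large number.

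Next let $f(x)=(x_2-1)^2$ and
$$G_1(x)=\max_{\|t\|\le1}(t^\top x-x_1),\qquad x\in\mathbb R^2.$$
The constraint $G_1\le0$ forces $x_2=0$, so $\inf(\mathrm P)=1$. The reduction replaces the disk by the point $(1,0)$. The constraint of the core reads $0\le0$, and the minimum of $f$ subject to it is 0. Thus $(0,0)\in\operatorname{cl}\Omega\setminus\Omega$.

## 4. Polynomial-time algorithms

Throughout this section, $\epsilon=2^{-p}$ for an integer $p\ge1$.

**Theorem 4.1. (Computing the min-max value)** *For every instance of* (M) *as in Section 2, a deterministic algorithm decides whether $\vartheta=-\infty$. If $\vartheta$ is finite, it returns a rational number within $\epsilon$ of $\vartheta$. The running time is $L^{O(k+1)}p^{O(1)}$.*

*Proof.* Compute the core. If no index in $\mathcal Q$ survives, return $-\infty$. Otherwise, Theorem 3.1 shows that $\vartheta$ is the minimum of $\max_{j\in\mathcal Q}G_j^{F^*}$ on the rational polytope
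$$X^{F^*}\cap[-2^B,2^B]^n.$$
This function is convex, and its modulus and Lipschitz constant on the polytope have $L^{O(k+1)}$ bits. At a rational $x$, each $G_j^{F^*}(x)$ is the maximum of a rational linear form on $\{1\}\times F_j^*$. Lemma 2.2 evaluates it in polynomial time. Apply (E). $\square$

In particular, for fixed $k$ we can distinguish in polynomial time between a feasible robust system and one for which every $x\in X$ violates some constraint by more than $\epsilon$. Although a nearly feasible point may be too long to print, near-optimal multipliers can be computed.

**Theorem 4.2. (Computing multipliers)** *Let $X=\mathbb R^n$, with $\mathcal H=\emptyset$, and let $\vartheta$ be finite. In time $L^{O(k+1)}p^{O(1)}$ one can compute $\mu\in K(T)$ such that*
$$\sum_j\mu_j^0=1,\qquad g(x,\mu)\ge\vartheta-\epsilon\quad\text{for all }x\in\mathbb R^n.$$
*Its entries are real algebraic numbers, given by minimal polynomials and isolating intervals. They are rational if $k=0$.*

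*Proof.* By (4) and upper semicontinuity, $\varphi$ attains the maximum $\vartheta$ on $S(F^*)$, say at $\mu^*$. By (10), $\varphi(\mu^\circ)\ge-2^B$. Both $\varphi$ and $\sigma$ are concave. Considering $(1-\theta)\mu^*+\theta\mu^\circ$ for small $\theta$, we find that
$$S_\tau:=\{\mu\in S(F^*)\mid\sigma(\mu)\ge\tau\},\qquad\tau:=\epsilon2^{-B},$$
contains a point with $\varphi\ge\vartheta-\epsilon/2$. We may also take $\tau\le\sigma(\mu^\circ)/4$.

Gaussian elimination parametrizes the affine hull of $S(F^*)$ by a subset of the coordinates. The coefficients are short and known, and they lie in the field of the anchors. Maximizing $\sigma$ over a cube in these coordinates, by (E), gives a rational ball of radius $2^{-B}$ inside $S_\tau$. Approximate evaluation of the concave function $\sigma$ then gives a weak membership oracle.

For $\mu\in S_\tau$, (10) shows that $g(\cdot,\mu)$ has a minimizer of norm at most $2^B/\tau$. Hence (E) evaluates $\varphi(\mu)$ in polynomial time, and $\varphi$ has Lipschitz constant at most $2^{pB}$ on $S_\tau$.

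Apply (E) once more to maximize $\varphi$ on $S_\tau$ within $\epsilon/2$. The resulting multiplier has entries in the field of the anchors and has polynomial height. Their minimal polynomials are recovered by [16]. $\square$

Subtracting rational constants of total length $b\ge2$ from the functions $G_j$, $j\in\mathcal Q$, leaves the core unchanged. In both algorithms it multiplies the time bound by only $b^{O(1)}$. We use this to treat (P). Define
$$v(\epsilon):=\inf\{f(x)\mid x\in X,\ G_j(x)\le\epsilon,\ 1\le j\le q\},\qquad v_*:=\lim_{\epsilon\downarrow0}v(\epsilon).$$
Then $v_*=\inf\{r\mid(r,0)\in\operatorname{cl}\Omega\}$. Thus $v_*$ is the optimal value of (P) for the core, and it equals $\inf(\mathrm P)$ when (P) is well-posed.

**SDP relaxation problem.** When $\mathcal H=\emptyset$, the relaxation of [11] is
$$\text{(SDP)}\qquad\sup\{r\mid g(\cdot,\mu)-r\text{ is a sum of squares},\ \mu\in K(T),\ \mu_0^0=1\}.$$
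The proof of [11, Theorem 2.3] shows that its linear matrix inequalities express exactly the condition $\mu\in K(T)$. That proof also shows that a nonnegative SOS-convex polynomial is a sum of squares.

**Corollary 4.3. (The robust program and its relaxation)** *Let* (P) *be feasible.*

(a) *One can decide in time $L^{O(k+1)}$ whether $v_*=-\infty$.*

(b) *If $v_*$ is finite, one can compute a rational $r$ with*
$$v(\epsilon)-\epsilon\le r\le v_*$$
*in time $L^{O(k+1)}\big(p+\log(2+|v_*|)\big)^{O(1)}$.*

(c) *Suppose that $\mathcal H=\emptyset$ and that $f$ and all scenario polynomials are SOS-convex. Then $\sup(\mathrm{SDP})=v_*$. If $v_*$ is finite, multipliers making the number $r$ in* (b) *exactly feasible for* (SDP) *can be computed within the same time bound.*

*Proof.* If the index 0 is deleted, feasibility gives $(r,0)\in\Omega(F^*)$ for all $r$, so $v_*=-\infty$. If it survives, its weight in $\mu^\circ$ is at least $2^{-B}$. Then (10) gives $v(1)\ge-2^B$. This proves (a).

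Let $\vartheta_r$ be the min-max value after replacing $f$ by $f-r$. Approximate it within $\epsilon/8$. Call $r$ *low* if the approximation exceeds $\epsilon/4$, and *high* otherwise. For low $r$,
$$\vartheta_r>\epsilon/8,\qquad r<v(\epsilon/8)\le v_*.$$
For high $r$,
$$\vartheta_r\le3\epsilon/8,\qquad v(\epsilon/2)\le r+\epsilon/2.$$
Thus $-2^B-1$ is low, and every $r\ge v(\epsilon/8)$ is high. Doubling and bisection give a low $r$ and a high $r'\le r+\epsilon/2$. This proves (b).

For (c), a feasible pair $(r,\mu)$ satisfies $r\le v(\epsilon)+\epsilon\sum_{j\ge1}\mu_j^0$ for all $\epsilon>0$. Hence $r\le v_*$.

Conversely, if $r<v_*$, then $\vartheta_r>0$. By (4), some $\mu\in K(T)$ satisfies $\varphi(\mu)>\mu_0^0r$. Evaluation at a feasible point of (P) shows that $\mu_0^0>0$. After division by $\mu_0^0$, the polynomial $g(\cdot,\mu)-r$ is nonnegative and SOS-convex, hence a sum of squares. For the low number found in (b), Theorem 4.2 computes such a multiplier. $\square$

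The term $\log(2+|v_*|)$ accounts for the length of the output, which can be exponential by Example 3.2. Part (c) computes $(r,\mu)$; we do not claim to compute a Gram matrix.

**Depth.** We now turn to explicit solutions. Associate with each scenario polynomial $g_j(\cdot,t)$ the subspace of directions along which it is affine. The *depth* is the largest number of strict inclusions in a chain of intersections of these subspaces. The empty intersection is $\mathbb R^n$.

The depth is at most the sum of the depths of the individual constraints. A constraint has depth 0 if it is affine in $x$, and depth at most 1 if only $p_j^0$ is nonlinear. In general, its depth is at most $|\mathcal L_j|+1$. Indeed, because $Q$ is linear and positive semidefinite on $K(T)$, the intersection associated with a set of scenarios depends only on the smallest face containing them. By (5), each passage to a smaller nonempty face makes another inequality tight.

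**Theorem 4.4. (Explicit approximate solutions)** *Suppose that the depth is at most a given number $\delta$. In time $L^{O((k+1)(\delta+1))}p^{O(1)}$ one can compute a rational $x\in X$ with*
$$\max_{j\in\mathcal Q}G_j(x)\le\max\{\vartheta,-1/\epsilon\}+\epsilon.$$
*If* (P) *is feasible and $v_*$ is finite, then for fixed $k$ and $\delta$ one can also compute, in time polynomial in $L$ and $p$, a rational $x\in X$ with*
$$G_j(x)\le\epsilon\quad(1\le j\le q),\qquad f(x)\le v_*+\epsilon\le\inf(\mathrm P)+\epsilon.$$

*Proof.* [**Counting the rounds**] The spaces $N(F)$ increase during the reduction. If $N(F')=N(F)$, then $S(F')=S(F)$, and the next round changes nothing. Hence at most $\delta+1$ rounds change the family.

[**Undoing a round**] Let $F$ and $F'$ be consecutive families. Suppose that $x\in X^{F'}$, that $G_j^{F'}(x)\le z$ for $j\in\mathcal Q$, and that $\|x\|,|z|\le2^b$ with $b\ge1$. We claim that some $\tilde x\in X^F$ satisfies
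$$G_j^F(\tilde x)\le z+2^{-b}\quad(j\in\mathcal Q),\qquad\|\tilde x\|\le2^{bB}.\tag{11}$$

Subtract $z$ from $p_j^0$ for $j\in\mathcal Q$. Then $g(x,\cdot)\le0$ on $S(F)\subset K(F')$. Choose $b'=bB$ large enough that this linear form has norm at most $2^{b'}$. Lemma 2.2(b), or Lemma 2.2(a) if $S(F)$ is empty, gives $R\le2^{b'B}$ such that
$$g(x,\mu)-R\|\Pi\gamma(\mu)\|\le2^{-b'}\qquad\Big(\mu\in K(F),\ \sum_j\mu_j^0=1\Big).$$
By (7), the left side is the minimum of $g(x+y,\mu)$ over $y\in N(F)$ with $\|y\|\le R$. The minimax theorem gives one such $y$ for which all surviving constraints are at most $2^{-b'}$ at $x+y$.

It remains to satisfy the constraints indexed by $\mathcal H$ exactly. The linear system
$$y'\in N(F),\qquad x+y'\in X^F$$
is consistent. Otherwise, Farkas' lemma would give $\mu\in S(F)$, supported on $\mathcal H$, with $g(x,\mu)>0$. The matrix of this system is short. Hoffman's bound [14], together with our bound on singular values, therefore gives a solution with $\|y'-y\|\le2^{B-b'}$.

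By (7), this correction changes each $G_j^F$ by at most $2^{2B-b'}$. A sufficiently large $b'$ of the form $bB$ proves (11).

[**Recovering a solution**] Put $z=\max\{\vartheta,-1/\epsilon\}$. If $\vartheta$ is finite, start from the bounded minimizer of the core. Otherwise start from a point of $X$ with $L^{O(1)}$ bits. Apply (11) in reverse order to the rounds, starting with $b=p+B$.

This shows that $X$ contains a point with value at most $z+\epsilon/2$ whose norm has at most $pL^{O((k+1)(\delta+1))}$ bits. Apply (E) on the intersection of $X$ with the corresponding cube, using Lemma 2.2 to evaluate the $G_j$. This proves the first assertion.

For (P), apply the first assertion to the constraints alone, or take a point of $X$ with $L^{O(1)}$ bits if $q=0$. We obtain an upper bound on $v(\epsilon/8)$ with polynomially many bits. The search in Corollary 4.3 therefore takes polynomial time. At its final high number $r'$, the first assertion gives $x\in X$ with $G_j(x)\le\epsilon/2$ and
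$$f(x)\le r'+\epsilon/2\le v_*+\epsilon.\qquad\square$$

One convex polynomial over a polyhedron has $k=0$ and depth at most 1. Thus Theorems 4.1 and 4.4 contain the algorithmic result [22, Corollary 1.2].

## 5. Lower bounds in the number of ellipsoids

We now show that the restriction on $k$ matters even at depth 0. PosSLP is the problem of deciding whether an integer computed by an arithmetic circuit is positive [4]. It is not known to belong to NP.

Consider a rational program $\min\{c^\top u\mid Au+b\in\mathcal K\}$, where $\mathcal K$ is a product of half-lines and Lorentz cones. Call it *regular* if it is strictly feasible and has bounded sublevel sets. We compare two such programs by combining the first with the dual of the second, an idea of Tarasov and Vyalyi [23].

**Lemma 5.1. (Comparing two conic values)** *Given two regular programs with values $\alpha$ and $\alpha'$, one can construct in polynomial time an instance of* (M) *that is linear in $x$ and has one uncertainty ball for each Lorentz cone. Its value is $-\infty$ if $\alpha<\alpha'$, and 0 otherwise. If $\alpha<\alpha'$, every $x\in X$ with $\max_jG_j(x)\le-1$ satisfies $\|x\|\ge1/(\alpha'-\alpha)$.*

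*Proof.* Use primes for the data of the second program. By strict feasibility, its dual
$$\max\{-b'^\top s\mid A'^\top s=c',\ s\in\mathcal K'\}$$
has value $\alpha'$. Bounded sublevel sets imply that $c'^\top u>0$ whenever $u\ne0$ and $A'u\in\mathcal K'$. Hence $c'\in\operatorname{int}(A'^\top\mathcal K')=A'^\top(\operatorname{int}\mathcal K')$, so the dual is strictly feasible.

Let $x=(x_0,u,s)$, and define $X$ by $A'^\top s=x_0c'$. For the $G_j$, take $-x_0$, the function $c^\top u+b'^\top s$, and the residuals of the constraints $Au+x_0b\in\mathcal K$ and $s\in\mathcal K'$. A Lorentz residual has the required form
$$\|w\|-w_0=\max_{\|t\|\le1}(t^\top w-w_0).$$

These functions can all be negative at a point of $X$ exactly when $\alpha<\alpha'$. Positive homogeneity gives the two stated values. If all are at most $-1$, then
$$x_0(\alpha'-\alpha)\ge-b'^\top s-c^\top u\ge1.\qquad\square$$

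**Theorem 5.2. (Lower bounds for robust linear systems)** *Consider instances of* (M) *that are linear in $x$ and whose nontrivial uncertainty sets are Euclidean balls.*

(a) *When $k$ is unrestricted, distinguishing $\vartheta=0$ from $\vartheta=-\infty$ is PosSLP-hard.*

(b) *For all integers $\nu\ge2$ and $m\ge1$, there is an instance with $k=2m$, length $(\nu m)^{O(1)}$ and $\vartheta=-\infty$, in which every $x\in X$ with $\max_jG_j(x)\le-1$ satisfies $\|x\|\ge2^{\nu^m}$.*

*Proof.* [**Hardness**] By [23, Theorem 3], it is PosSLP-hard to compare two circuits that start from 1 and use addition and $u\mapsto u^2/2$. Discard the gates that do not feed the output. As in [23], minimize the output subject to $u_0\ge1$ and one inequality $u_i\ge u_a+u_b$ or $u_i\ge u_a^2/2$ for each gate. This is a regular program whose value is that of the circuit. Lemma 5.1 proves (a).

[**Producing a high power**] For $y>-1$ and $u\in\mathbb R^\nu$, define the convex function
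$$\Psi(y,u):=\frac{\|u\|^2}{1+y}+\sum_{i=1}^\nu\left(\frac{(1-u_i)^2}{i}+\frac y{(1+i)^2}-\frac1{1+i}\right),$$
and take its lower semicontinuous extension to $y=-1$. For fixed $y>-1$, it is minimized at $\bar u_i(y)=(1+y)/(1+y+i)$, with value
$$\chi(y):=\sum_{i=1}^\nu\frac{y^2}{(1+i)^2(1+y+i)}\ge0.$$

Expand in partial fractions,
$$\pi(y):=\frac{y^\nu}{\prod_{i=1}^\nu(1+y+i)}=1+\sum_{i=1}^\nu\frac{c_i}{1+y+i},$$
and set $\ell(u):=1+\sum_ic_i(1-u_i)/i$. The $c_i$ are rational with $O(\nu\log\nu)$ bits, and $\ell(\bar u(y))=\pi(y)$. Completing squares gives
$$\min_{\ell(u)=y'}\Psi(y,u)=\chi(y)+\frac{(y'-\pi(y))^2}{w(y)},\qquad w(y):=\sum_i\frac{(c_i/i)^2}{(1+y)^{-1}+i^{-1}}.\tag{12}$$
Since $|c_\nu|=(\nu+1)^\nu/(\nu-1)!\ge\nu$, we have $w(y)\ge\frac12$ for $y\ge0$.

[**Iterating the construction**] Let $\alpha$ be the minimum of
$$\sum_{s=1}^m\Psi(y_{s-1},u^s),\qquad y_0=\tfrac12,\quad y_s=\ell(u^s).$$
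Let $\alpha'$ be the minimum under the additional equation $y_m=0$.

Each problem has a regular conic formulation with $m$ Lorentz cones. We use one for each quotient $\|u^s\|^2/(1+y_{s-1})$ with $s\ge2$, and one for all remaining squares. Strict feasibility follows by taking $u^s=\bar u(0)$ and large epigraph variables. The squares $(1-u_i^s)^2/i$ and the bounds $y_{s-1}\ge-1$ make the sublevel sets bounded.

In the first problem, let $V_s(y)$ be the minimum cost of the stages after $s$, given $y_s=y$. This function is convex and nonnegative. Setting all later $y$-variables to zero in (12) shows that $V_s(y)=O(y^2)$ near zero. At an optimal solution, $y_s$ minimizes
$$\frac{(y-\pi(y_{s-1}))^2}{w(y_{s-1})}+V_s(y).$$
If $y_{s-1}>0$, this expression has negative derivative at zero and is increasing beyond $\pi(y_{s-1})$. Induction therefore gives
$$0<y_s\le\pi(y_{s-1})\le y_{s-1}^\nu.$$

Thus every optimal solution has $0<y_m\le2^{-\nu^m}$. Since the second problem attains its minimum, $\alpha'>\alpha$. Also $y_m=\pi(y_{m-1})$, because $V_m=0$. Changing only the last stage and using (12), we obtain
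$$\alpha'-\alpha\le2y_m^2\le2^{-\nu^m}.$$
Lemma 5.1 proves (b). $\square$

For $\nu\ge m$, part (b) gives $L^{\Omega(k)}$ bits. At depth 0, the exponent $O(k+1)$ in Theorem 4.4 is therefore optimal up to a constant factor among algorithms that print a solution in binary. This lower bound requires no complexity assumption.

## 6. Conclusion and further work

For a fixed total number of ellipsoids, the min-max value of a robust convex polynomial system can be approximated in polynomial time without a Slater point or a solution bound. The well-posedness assumed in [11] can be obtained by a polynomial-time reduction that replaces $\Omega$ by its closure. For feasible SOS-convex programs, the SDP relaxation has exactly the value of the reduced program.

Our algorithms allow a tolerance in the nonlinear constraints and do not decide exact feasibility. Even for $k=0$, exact feasibility includes the comparison of a sum of square roots with an integer, through the system $x_i^2\le a_i$, $\sum_ix_i\ge b$. No polynomial-time algorithm is known for that comparison.

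Two further questions remain. Theorem 5.2(b) bounds the length of solutions, so it does not exclude computing the value $\vartheta$ in time $C(k)(Lp)^{O(1)}$. It would also be useful to extract from the reduction a compact symbolic description of an approximate solution when the depth is unbounded.

## References

[1] R. A. Abrams: Projections of convex programs with unattained infima, SIAM J. Control 13 (1975) 706–718.

[2] A. A. Ahmadi, A. Chaudhry, J. Zhang: Higher-order Newton methods with polynomial work per iteration, Adv. Math. 452 (2024) 109808.

[3] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, J. N. Tsitsiklis: NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Program. 137 (2013) 453–476.

[4] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen: On the complexity of numerical analysis, SIAM J. Comput. 38 (2009) 1987–2006.

[5] A. I. Barvinok: Feasibility testing for systems of real quadratic equations, Discrete Comput. Geom. 10 (1993) 1–13.

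[6] E. G. Belousov, D. Klatte: A Frank-Wolfe type theorem for convex polynomial programs, Comput. Optim. Appl. 22 (2002) 37–48.

[7] D. Bienstock: A note on polynomial solvability of the CDT problem, SIAM J. Optim. 26 (2016) 488–498.

[8] E. Bombieri, W. Gubler: Heights in Diophantine Geometry, Cambridge University Press, Cambridge (2006).

[9] J. M. Borwein, H. Wolkowicz: Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981) 495–530.

[10] J. Canny: Generalised characteristic polynomials, J. Symbolic Comput. 9 (1990) 241–250.

[11] T. D. Chuong, V. Jeyakumar: Tight SDP relaxations for a class of robust SOS-convex polynomial programs without the Slater condition, J. Convex Anal. 25 (2018) 1159–1182.

[12] D. Grigoriev, D. V. Pasechnik: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Comput. Complexity 14 (2005) 20–52.

[13] M. Grötschel, L. Lovász, A. Schrijver: Geometric Algorithms and Combinatorial Optimization, Springer, Berlin (1988).

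[14] A. J. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[15] V. Jeyakumar, G. Li, J. Vicente-Pérez: Robust SOS-convex polynomial programs: exact SDP relaxations, Optim. Lett. 9 (2015) 1–18.

[16] R. Kannan, A. K. Lenstra, L. Lovász: Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers, Math. Comp. 50 (1988) 235–250.

[17] B. F. Lourenço, M. Muramatsu, T. Tsuchiya: Solving SDP completely with an interior point oracle, Optim. Methods Softw. 36 (2021) 425–471.

[18] J. Nie, K. Ranestad: Algebraic degree of polynomial optimization, SIAM J. Optim. 20 (2009) 485–502.

[19] G. Pataki, A. Touzov: How do exponential size solutions arise in semidefinite programming?, arXiv:2103.00041 (2021).

[20] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[21] M. Sion: On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

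[22] L. Slot, D. Steurer, M. Wiedmer: Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440 (2025).

[23] S. P. Tarasov, M. N. Vyalyi: Semidefinite programming and arithmetic circuit evaluation, Discrete Appl. Math. 156 (2008) 2070–2078; arXiv:cs/0512035.
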